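# False-Name Manipulation of the Shapley–Shubik Index in Random Majority Games is Hard on Average, Assuming Random Subset Sum is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player in a weighted voting game can try to gain power by dividing her weight among false identities. Rey and Rothe [RR14] showed that deciding whether this pays is PP-hard in the worst case. We ask whether complexity also protects typical games, and we consider simple majority games in which a manipulator and $n$ other players have independent, uniformly random $n$-bit weights. For the Shapley–Shubik index, a beneficial split into two identities exists with probability $1-o(1)$. Assuming that random subset sum is hard for polynomial-size circuits, no efficient manipulator finds one with probability above $1/2+o(1)$, which a blind guess achieves. Under the same assumption, an efficient manipulator who uses any number of identities, and who loses power with only negligible probability, also gains with only negligible probability. The assumption follows from the worst-case hardness of the unique shortest vector problem. Unconditionally, every split that moves more than an exponentially small share of her weight is harmful, with high probability. For the probabilistic Banzhaf index, by contrast, the same games are easy to manipulate.

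## 1 Introduction

In a weighted voting game, a coalition wins if its total weight reaches a quota. Such games model parliaments, shareholder meetings, and teams of agents who pool resources. Influence in them is usually measured by the Shapley–Shubik index [SS54] or a Banzhaf index [DS79]. If payoffs follow such an index, a player may profit from appearing under several names.

Bachrach and Elkind [BE08] and Aziz et al. [ABEP11] proposed computational complexity as a barrier to this manipulation, and they proved NP-hardness results. Building on work of Faliszewski and Hemaspaandra [FH09], Rey and Rothe [RR14] proved that beneficial splitting is PP-hard for the Shapley–Shubik and the probabilistic Banzhaf index. It is PP-complete when the new weights are given. Kaczmarek and Rothe [KR24] have since shown related control problems to be $\mathrm{NP}^{\mathrm{PP}}$-complete.

These theorems concern specially constructed games, whereas a barrier is useful only if it stands on typical ones. Aziz et al. examined random games experimentally. For elections, the known typical-case results mostly say that the barrier fails [CS06, FKN08, Wal09]. Elkind and Lipmaa [EL05] obtained cryptographic hardness of manipulation, but for protocols designed around a one-way function. We know of no earlier average-case hardness result for false-name manipulation in weighted voting games.

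We prove such a result for the ordinary Shapley–Shubik index, the simple majority quota, and independent uniform $b$-bit weights, where $b$ is polynomially bounded in the number $n$ of other players.

- With high probability, no beneficial split exists if $b\le n-c\log n$ for a suitable constant $c$, and a beneficial split into two identities exists if $b\ge n$ (Theorems 3.5 and 4.7).
- Assume that random subset sum is hard, and let $b\ge n$. Then an efficient manipulator with two identities loses at least as often as she gains, up to $o(1)$. For one explicit split, the PP-complete question of Rey and Rothe cannot be answered with probability above $1/2+o(1)$ (Theorem 4.7).
- Under the same assumption and for $b=n$, an efficient manipulator with any number of identities who splits with nonnegligible probability also loses with nonnegligible probability (Theorem 4.4).
- For the probabilistic Banzhaf index and $b\ge n$, splitting into three nearly equal parts is beneficial with high probability (Theorem 3.6). So the two indices, which behave alike in [RR14], differ on average.

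The Shapley–Shubik gains protected by hardness are exponentially small. This is because we rule out all larger gains unconditionally.

As in [RR14], the gain is a signed sum of subset-sum counts. Our main tool, Lemma 4.3, says that these counts have the moments of independent Poisson variables, even when weighted by any efficiently computable function of the game. Its proof starts from the idea by which Impagliazzo and Naor [IN96] proved that subset sums are pseudorandom. Poisson limits without a computational observer, and the rank argument we use in Lemma 4.2, are known from random number partitioning [BCP01, BCMN09]. The loss from large splits has an analogue in the oceanic games of Milnor and Shapley [MS78].

## 2 Preliminaries

A *weighted voting game* (WVG) consists of integer weights and a quota. A player is *pivotal* for a coalition if the coalition loses without her and wins with her. Her *Shapley–Shubik index* is the probability that she is pivotal for her predecessors in a random order of the players. Her *probabilistic Banzhaf index* is the probability that she is pivotal for a uniformly random coalition of the others. Except in Section 3.3, power means Shapley–Shubik power.

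Let $b=b(n)\ge1$ be polynomially bounded, and put $M=2^b$ and $\Lambda=M/2^n$. In our *random game*, the manipulator's weight $v$ and the other weights $w_1,\dots,w_n$ are independent and uniform in $[M]=\{1,\dots,M\}$. We write $w(C)=\sum_{j\in C}w_j$ and $W=w([n])$. The quota is
$$q=\lfloor (W+v)/2\rfloor+1 .$$
Put $\iota=2q-W-v-1\in\{0,1\}$. Given $w$, each of $q$ and $q-v$ takes any value with probability at most $2/M$.

A *split* is a list $u=(u_1\ge\dots\ge u_m)$ of positive integers with sum $v$. It is *proper* if $m\ge2$. We put
$$a=v-u_1,\qquad Q=v^2-\sum_l u_l^2\ \ge\ av .$$
The *gain* $G=G(u)$ is the total power of the identities minus the manipulator's original power. The split is *beneficial* if $G>0$ and *harmful* if $G<0$. We study the following two problems on random games.

| | FindSplit | GivenSplit |
|---|---|---|
| **Given:** | A WVG and a player. | A WVG, a player, and a split $u$. |
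| **Task:** | Output a beneficial split. | Decide whether $G(u)>0$. |

*Efficient* means computable by randomized circuits of size polynomial in $n$. A quantity is *negligible*, written $\mathrm{negl}$, if its absolute value is $O(n^{-c})$ for every $c$. Circuits are nonuniform, so a bound that is negligible for every efficient algorithm holds uniformly over all circuits of a given polynomial size. *With high probability* means with probability $1-o(1)$.

**Subset Sum Assumption.** *For uniform $w\in[2^n]^n$ and uniform $C\subseteq[n]$, every efficient algorithm recovers $C$ from $(w,w(C))$ with only negligible probability.*

This is implied by the one-wayness of subset sum at density one [IN96]. It also has a worst-case basis. Regev [Reg04] proved the following for suitable constants $c_2>c_1$ and $N=2^{c_1d^2}$. Suppose that collisions of $x\mapsto\sum_j x_j\alpha_j \bmod N$ on $\{0,1\}^{c_2d^2}$ can be found efficiently with nonnegligible probability, for uniform $\alpha_j$. Then the $\tilde O(d^{1.5})$-unique shortest vector problem can be solved efficiently on all $d$-dimensional instances. The next observation is standard (cf. [IN96]).

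**Lemma 2.1.** *The Subset Sum Assumption holds unless some efficient algorithm solves this lattice problem in the worst case for infinitely many $d$.*

**Proof.** Suppose that an algorithm recovers $C$ with probability $\varepsilon$. Then it finds a subset with sum $y$, for uniform $y\in[0,(n+1)2^n)$, with probability $\varepsilon/(n+1)$. Take the least $d$ with $c_2d^2\ge n$, so that $N\le2^{(1-\Omega(1))n}$. Lift $\alpha_1,\dots,\alpha_n$ to uniform weights in $[2^n]$, draw a uniform set $C'$, and draw $y$ uniformly subject to $y\equiv w(C')\pmod N$. By the leftover hash lemma, $(w,y)$ is exponentially close to uniform. A subset with sum $y$ gives a collision unless it equals $C'$, which happens with probability at most $N/2^n$. ❑

We next express the gain through the counts
$$N_k(y)=\#\{C\subseteq[n] : |C|=k,\ w(C)=y\}.$$
Let $\eta_1,\dots,\eta_m$ be independent bits with mean $p$, and define
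$$U_p=\sum_l u_l\eta_l,\quad V_p=v\eta_1,\quad R(d,p)=\Pr[U_p\ge d]-\Pr[V_p\ge d],\quad \pi_k(p)=p^k(1-p)^{n-k}.$$
Owen's formula [Owe72] says that a player's power is the integral over $p\in[0,1]$ of the probability that she is pivotal for a $p$-biased random coalition. Summing over the identities gives
$$G=\sum_{k=0}^n\sum_{d=1}^v g_u(k,d)N_k(q-d),\qquad g_u(k,d)=\int_0^1\pi_k\,\partial_pR\,dp=-\int_0^1\pi_k'R\,dp. \tag{1}$$
As $\pi_k$ is unimodal, $|g_u(k,d)|\le\int|\pi_k'|\le2/\binom nk$.

Suppose that $a\le v/2$. Then $R(d,p)=0$ for $a<d\le v-a$. Complementation gives $g_u(k,d)=g_u(n-k,v+1-d)$ and $N_k(y)=N_{n-k}(W-y)$. Hence
$$G=\sum_k\sum_{d=1}^a g_u(k,d)\bigl(N_k(q-d)+N_k(q-\iota-d)\bigr). \tag{2}$$
For the split $(v-a,a)$ we have $R(d,p)=p(1-p)$ when $1\le d\le a$, so
$$G=\sum_{k,d}\gamma_kc_dN_k(q-d),\qquad \gamma_k=\frac{n-2k}{(n+1)(n+2)\binom nk},\qquad c_d=\mathbf 1_{1\le d\le a}+\mathbf 1_{\iota<d\le a+\iota}. \tag{3}$$
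We allow $a=0$ here, meaning that the player does not split. Throughout, $x_k=(2k-n)/\sqrt n$.

## 3 Large Splits Have Predictable Effects

This section uses no computational assumption. We first compare $N_k$ with a smoothed version, and we then treat the two indices in turn.

### 3.1 Smoothed Counts

Fix an even Schwartz function $K$ whose Fourier transform $\hat K(\tau)=\int K(x)e^{i\tau x}dx$ takes values in $[0,1]$, equals $1$ on $[-4,4]$, and vanishes outside $[-5,5]$. For real $y$, put
$$\tilde N_k(y)=\frac1M\sum_{|C|=k}K\Bigl(\frac{y-w(C)}M\Bigr),\qquad \bar N_k=\sup_{|y-W/2|\le2M}|\tilde N_k(y)| .$$
Let $\tilde G$ be (1) with $\tilde N_k$ in place of $N_k$. Since $K$ is even, the analogues of (2) and (3) hold for $\tilde G$.

**Lemma 3.1.** *Let $f$ be the uniform distribution on a set of $\ell$ integers, and let $\delta_\ell^2=24\Lambda/\ell+n(0.9)^n$. For every $k$,*
$$\mathbb E\sum_{y\in\mathbb Z}\bigl((N_k-\tilde N_k)*f\bigr)(y)^2\le4^n\delta_\ell^2/M .$$

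**Proof.** By Poisson summation, the Fourier series of $N_k-\tilde N_k$ on $[-\pi,\pi]$ is $(1-\hat K(M\theta))\hat N_k(\theta)$. It vanishes for $M|\theta|\le4$.

The number $\hat N_k(\theta)$ is the coefficient of $e^{ik\alpha}$ in $\prod_j(1+e^{i\alpha+i\theta w_j})$, and $|\mathbb Ee^{i\theta w_j}|\le\pi/(M|\theta|)$. Bessel's inequality in $\alpha$ therefore gives
$$\mathbb E|\hat N_k(\theta)|^2\le2^n\bigl(1+\pi/(M|\theta|)\bigr)^n .$$
Now apply Parseval's identity. The range $M|\theta|\ge n$ contributes at most $2^ne^\pi\|f\|_2^2\le24\cdot2^n/\ell$. The range $4\le M|\theta|\le n$ contributes at most $2^n(1.8)^n\,n/M$. ❑

**Lemma 3.2.** *For all $k$ and all integers $|d|\le M$, each of $\mathbb EN_k(q-d)$, $\mathbb EN_k(q-v+d)$, and $\mathbb E\bar N_k$ is at most*
$$\frac1M\binom nk\Bigl(O\bigl(n^{-1/2}e^{-2x_k^2/3}\bigr)+\mathrm{negl}\Bigr).$$

**Proof.** Fix $C$ of size $k$ and an interval $I\subseteq[-n^{1/4}M,n^{1/4}M]$ of length $O(M)$. We claim that
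$$\Pr[w(C)-W/2\in I]=O(n^{-1/2}e^{-2x_k^2/3}).$$
Divide the sum $2w(C)-W=\sum_j\pm w_j$ into two halves. By the Berry–Esseen theorem, either half lies in any prescribed interval of length $O(M)$ with probability $O(n^{-1/2})$. This settles the case $|x_k|\le1$.

Otherwise, the event forces one half to deviate from its mean by at least $(1-o(1))|x_k|\sqrt nM/4$. We have
$$\mathbb Ee^{s(w_j-\mathbb Ew_j)}=\frac{\sinh(sM/2)}{M\sinh(s/2)}\le e^{s^2M^2/24},$$
so this deviation has probability at most $2e^{-(3/4-o(1))x_k^2}$. The other half supplies the factor $O(n^{-1/2})$, which proves the claim.

Each of the events $w(C)=q-d$ and $w(C)=q-v+d$ requires $|w(C)-W/2|\le2M$, and each has probability at most $2/M$ given $w$. This gives the first two bounds. For the third, sum the claim over consecutive intervals of length $M$ and use the rapid decay of $K$. ❑

**Lemma 3.3.** *Uniformly over all games with $W\ge nM/3$ and all splits, $\tilde G=-(1+o(1))\,Q/W^2$.*

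**Proof.** Put $\sigma^2=\sum_jw_j^2/4=\Theta(nM^2)$ and write $p=1/2+z\sigma/W$. Let $S_p$ be the weight of a $p$-biased subset of $[n]$. Its mean is $W/2+z\sigma$. Define
$$f_p(y)=\sum_k\pi_k(p)\tilde N_k(y)=\mathbb E\,K\bigl((y-S_p)/M\bigr)/M,$$
and let $\varphi$ be the standard normal density. For $0\le j\le3$, $|y-W/2|\le2M$, and $|z|\le\ln n$, we claim that
$$\sigma^{j+1}f_p^{(j)}(y)=\varphi^{(j)}(-z)+O(n^{-1/3}). \tag{4}$$
The left side equals
$$\frac1{2\pi}\int(-i\xi)^j\hat K(M\xi/\sigma)\,\mathbb Ee^{i\xi(S_p-y)/\sigma}\,d\xi .$$
On the support of the integrand, the expectation is $e^{-\Omega(\xi^2)}$ in modulus, because $|1-p+pe^{it}|^2=1-4p(1-p)\sin^2(t/2)$ and only $|t|\le5$ occurs. For $|\xi|\le\ln n$, Taylor expansion shows that it equals $\exp(i\xi z-\xi^2/2+O(n^{-1/2}\ln^3n))$. This proves (4). For $|z|>\ln n$, the left side of (4) is negligible, by Hoeffding's inequality and the decay of $K$.

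Put $r_p(d)=\partial_pR(d,p)$, so that $\tilde G=\int_0^1\sum_df_p(q-d)r_p(d)\,dp$. Every Lipschitz function $\psi$ on $[0,v]$ satisfies
$$\Bigl|\sum_d\psi(d)r_p(d)\Bigr|\le2Q\operatorname{Lip}(\psi). \tag{5}$$
To see this, write the sum as
$$\sum_l\mathbb E\sum_{d=1}^{u_l}\psi(U_p-u_l\eta_l+d)-\sum_{d=1}^v\psi(d).$$
Match the $u_1$ terms for $l=1$ with $\psi(1),\dots,\psi(u_1)$, at distance at most $a$. Match the other $a$ terms arbitrarily, at distance at most $v$. Since $av\le Q$, (5) follows.

The variables $U_p$ and $V_p$ have equal means, and $\operatorname{Var}V_p-\operatorname{Var}U_p=p(1-p)Q$. Therefore
$$\sum_dr_p(d)=0,\qquad\sum_dd\,r_p(d)=(p-1/2)Q .$$
Moreover, $\mu(p)=\sum_dd^2r_p(d)$ is a polynomial of degree at most two, and it is $O(MQ)$ on $[0,1]$ by (5). Hence $\mu(p)=\mu(1/2)+O(MQ|p-1/2|)$.

Expand $f_p(q-d)$ to second order at $q$, and use (4) with $dp=(\sigma/W)dz$. The constant term contributes nothing. The linear term contributes
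$$-\frac Q{W^2}\Bigl(\int z^2\varphi(z)\,dz+o(1)\Bigr)=-(1+o(1))\frac Q{W^2}.$$
The quadratic term contributes $\frac1{2W\sigma^2}\bigl(\mu(1/2)\int\varphi''+o(MQ)\bigr)$, which is $o(Q/W^2)$ since $\int\varphi''=0$. By (5), the remainder contributes $O(QM^2/(W\sigma^3))=o(Q/W^2)$. ❑

Call $w$ *typical* if the empirical distribution function of the numbers $w_j/M$ is within $n^{-1/3}$ of the uniform one on $[0,1]$. For $b\ge n$, this fails with negligible probability. Put $\kappa=4\sqrt3/\pi$.

**Lemma 3.4.** *Fix $X$. Uniformly over typical $w$, $|x_k|\le X$, and $|y-W/2|\le2M$, we have $n\Lambda\tilde N_k(y)=\kappa e^{-2x_k^2}+o(1)$.*

**Proof.** Fourier inversion gives
$$\Lambda\tilde N_k(y)=\frac1{4\pi^2}\int_{-5}^5\!\int_{-\pi}^{\pi}\hat K(\tau)\,e^{-i\alpha(k-n/2)-i\tau(y-W/2)/M}\prod_j\cos\frac{\alpha+\tau w_j/M}2\,d\alpha\,d\tau .$$
The functions $s\mapsto\sin^2((\alpha+\tau s)/2)/(\alpha^2+\tau^2)$ are uniformly Lipschitz on $[0,1]$, and their integrals are bounded away from zero. So for typical $w$, the product is $e^{-\Omega(n(\alpha^2+\tau^2))}$ in modulus.

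Rescale both variables by $\sqrt n$. By dominated convergence, $n\Lambda\tilde N_k(y)$ is within $o(1)$ of
$$\frac1{4\pi^2}\iint e^{-i\alpha x_k/2-(\alpha^2+\alpha\tau+\tau^2/3)/8}\,d\alpha\,d\tau=\kappa e^{-2x_k^2}.$$
❑

### 3.2 The Shapley–Shubik Power Index

**Theorem 3.5.** *For every $c>0$ there is a $c'$ such that, with probability $1-O(n^{-c})$, every proper split with $a\ge n^{c'}\Lambda$ satisfies*
$$G=-(1+o(1))\,Q/W^2<0 .$$
*In particular, if $b\le n-c'\log_2n$, then with this probability all proper splits are harmful.*

**Proof.** Put
$$E_k(t)=\sum_{d=1}^t(N_k-\tilde N_k)(q-d),\qquad E_k'(t)=\sum_{d=0}^{t-1}(N_k-\tilde N_k)(q-v+d),$$
and let $H_k(A)=\max_{t\le A}|E_k(t)|+\max_{t\le A}|E_k'(t)|$. We have
$$\sum_d(N_k-\tilde N_k)(q-d)R(d,p)=\mathbb E_\eta[E_k(U_p)-E_k(V_p)] .$$
Here $V_p\in\{0,v\}$ and $|U_p-V_p|\le a$. By (1), every split with $a\le A$ therefore satisfies
$$|G-\tilde G|\le2\sum_kH_k(A)\Big/\binom nk .$$

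Let $A$ be one of the at most $n+1$ integer powers of two in $[\max(1,n^{c'}\Lambda),M]$. Let $s$ be the least power of two above $n^{2c+5}$. Cut each of the two ranges of $A$ positions into blocks of length $\ell=\max(1,A/s)$.

Let $\Delta$ be the sum of $N_k-\tilde N_k$ over one block. The point probabilities of $q$ and $q-v$ are at most $2/M$ given $w$, so Lemma 3.1 gives $\mathbb E|\Delta|\le2\ell\delta_\ell2^n/M$. We combine this with Lemma 3.2 and the bound $2^n/\binom nk\le(n+1)e^{x_k^2}$:
$$\frac{M\,\mathbb E|\Delta|}{\ell\binom nk}\le O\bigl(\min\{n\delta_\ell e^{x_k^2},\,e^{-2x_k^2/3}\}\bigr)+\mathrm{negl}\le O\bigl((n\delta_\ell)^{2/5}\bigr)+\mathrm{negl}.$$
For large $c'$, this is $O(1/s)$.

Partial blocks occur only if $\ell=A/s$. Since $N_k\ge0$ and $|\tilde N_k|=O(\binom nk/M)$, the sum over part of a block is at most $|\Delta|+O(\ell\binom nk/M)$ in absolute value. Thus $\mathbb EH_k(A)=O(A\binom nk/(sM))$. By Markov's inequality, with probability $1-O(n^{-c})$ all our values of $A$ satisfy
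$$\sum_kH_k(A)\Big/\binom nk\le n^{-c-3}A/M. \tag{6}$$

Then $|G-\tilde G|\le4n^{-c-3}a/M$ for all the splits in question. With probability $1-O(n^{-c})$, we also have $W\ge nM/3$ and $v\ge n^{-c}M$. In that case $Q/W^2\ge n^{-c-2}a/M$, and Lemma 3.3 completes the proof. ❑

### 3.3 The Probabilistic Banzhaf Power Index

**Theorem 3.6.** *Let $b\ge n$. With high probability, splitting into three parts that differ by at most one increases the manipulator's total probabilistic Banzhaf power.*

**Proof.** Let $F(t)=2^{-n}\sum_k\sum_{d=1}^tN_k(q-d)$ and $\Delta_lF(t)=F(t+u_l)-F(t)$. The identities' total power is the derivative at $p=1/2$ of $\prod_l(1+p\Delta_l)F(0)$. The original power is $(\prod_l(1+\Delta_l)-1)F(0)$. So the gain is $-\frac14\Delta_1\Delta_2\Delta_3F(0)$.

By (6) with $c=1$ and $A=M$, replacing $N_k$ by $\tilde N_k$ changes this by $O(n^{-4})$, with high probability. By (4) with $j=2$ and $z=0$, the resulting value is $(\varphi(0)/4+o(1))u_1u_2u_3/\sigma^3$. This is $\Omega(n^{-3/2}/\ln^3n)$ whenever $v\ge M/\ln n$. ❑

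## 4 Beneficial Splitting is Hard on Average

By Theorem 3.5, it remains to study splits whose gain depends only on coalitions with weight very close to the quota. Until Theorem 4.7, we assume that $n\le b\le n+O(\log n)$.

### 4.1 Coalitions Near the Quota

We use the Goldreich–Levin theorem [GL89] in the following form. Suppose that an efficient algorithm, given some information about a random set $C$ and an independent uniform $J\subseteq[n]$, predicts the parity of $|C\cap J|$ with nonnegligible advantage. Then $C$ can be recovered efficiently from that information with nonnegligible probability.

**Lemma 4.1.** *Under the Subset Sum Assumption, for every efficient $T$ with values in $[-1,1]$ and every $k$,*
$$2^{-n}\,\mathbb E\sum_{|y|\le4nM}T(w,y)\bigl(N_k(y)-\tilde N_k(y)\bigr)=\mathrm{negl}.$$

**Proof.** Set $T=0$ on inputs that are out of range. Let $C$ be uniform, and let $s$ be uniform in $[A]$, where $A=2^{\lfloor n/2\rfloor}$. Put
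$$P_j=\mathbb E\bigl[\mathbf 1_{|C|=k}\,T(w,w(C)+js)\bigr],\qquad\tilde P=2^{-n}\,\mathbb E\sum_yT(w,y)\tilde N_k(y).$$
We must show that $P_0-\tilde P$ is negligible.

First let $0<|j|\le2n$, and let $f$ be the distribution of $js$. By Lemma 3.1 and the Cauchy–Schwarz inequality, replacing $N_k*f$ by $\tilde N_k*f$ changes $P_j$ by $O(\sqrt n\,\delta_A)$. The derivative of $\tilde N_k$ is $O(2^n/M^2)$, so dropping the convolution costs a further $O(n^2A/M)$. Hence $P_j=\tilde P+\mathrm{negl}$.

Now consider the following predictor, which is given $(w,w(C),|C|)$ and $J$. If $|C|\ne k$, it outputs a random sign. Otherwise, it draws $s$ and a uniform $\ell\in\{0,\dots,2n-1\}$, and it forms $w'$ by adding $s$ to every weight in $J$. It then outputs a sign with mean $(-1)^\ell T(w',w(C)+\ell s)$.

With $h=|C\cap J|$, we have $w(C)+\ell s=w'(C)+(\ell-h)s$. Given $(C,J,s)$, the vector $w'$ is within statistical distance $nA/M$ of uniform. The distribution of $h$ given $C$ depends only on $|C|$. So the correlation of the output with $(-1)^h$ is
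$$\mathbb E_h\,\frac1{2n}\sum_{\ell=0}^{2n-1}(-1)^{\ell-h}P_{\ell-h}+\mathrm{negl}=\frac{P_0-\tilde P}{2n}+\mathrm{negl}.$$
If this is not negligible, then $C$ can be recovered from $(w,w(C),|C|)$ with nonnegligible probability.

That contradicts the assumption. Given an instance with $n$-bit weights, add random multiples of $2^n$ to make the weights uniform in $[M]$. Then guess $|C|$ and the new sum among polynomially many possibilities. ❑

The sign of the gain depends on many coalitions at once, so we must pass from single coalitions to tuples. Fix a constant $r$ and integers $d_1,\dots,d_r$. A tuple of distinct coalitions $(C_1,\dots,C_r)$ is a *hit* if $w(C_s)=q-d_s$ for all $s$. Let $\mathrm{sg}(C)\in\{\pm1\}^n$ be the sign vector that is $+1$ exactly on $C$. The conditions for a hit are
$$\mathrm{sg}(C_s)\cdot w-v=1+\iota-2d_s\qquad(1\le s\le r). \tag{7}$$
If such an equation holds with some $\iota\in\{0,1\}$, then parity forces $\iota$ to have its correct value. We may therefore treat the two values of $\iota$ separately, as constants.

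**Lemma 4.2.** *A tuple with linearly independent sign vectors is a hit with probability at most $2M^{-r}$. The expected number of hits with linearly dependent sign vectors is exponentially small. In particular, the expected number of hits is $O(1)$.*

**Proof.** Write the sign vectors as the rows of a matrix of rank $\rho$. Then (7) has probability at most $2M^{-\rho}$. There are $O(1)$ possible column spaces, and each contains at most $2^\rho$ vectors from $\{\pm1\}^r$. So there are $O(2^{\rho n})$ tuples of rank $\rho$.

If two rows are opposite, then (7) also determines $v$, which gains a factor $1/M$. Suppose instead that $\rho<r$ and no two rows are opposite. Some row is then a linear form in $\rho$ independent rows. If a linear form takes only the values $\pm1$ on $\{\pm1\}^\rho$, squaring it shows that it is a coordinate or the negative of one. Both cases are excluded here. So the column space contains at most $2^\rho-1$ sign vectors, and these tuples contribute $O((2^\rho-1)^nM^{-\rho})$. ❑

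For polynomially bounded $|d|$, put
$$Z_{k,d}=N_k(q-d),\qquad\lambda_{k,d}=\tilde N_k(q-d).$$
Given sizes $k_1,\dots,k_r$, let $Z^{(r)}$ be the number of hits with $|C_s|=k_s$ for all $s$.

**Lemma 4.3.** *Under the Subset Sum Assumption, for every fixed $r$ and every efficient $h=h(w,v)$ with values in $[-1,1]$,*
$$\mathbb E\bigl[hZ^{(r)}\bigr]=\mathbb E\Bigl[h\prod_{s=1}^r\lambda_{k_s,d_s}\Bigr]+\mathrm{negl}.$$

**Proof.** We use induction on $r$, starting from $Z^{(0)}=1$. We first show that
$$\mathbb E\bigl[h\bigl(Z^{(r)}-Z^{(r-1)}\lambda_{k_r,d_r}\bigr)\bigr]=\mathrm{negl}. \tag{8}$$
Fix $c>0$, and let $t=\lceil c\log_2n\rceil$ and $J=[t]$. Let $w'$, $N'$, and $\tilde N'$ refer to the $n-t$ players outside $J$. Then
$$N_k(y)=\sum_{B\subseteq J}N'_{k-|B|}(y-w(B)),$$
and the same identity holds for the smoothed counts. So both terms in (8) are sums over tuples $(C_1,\dots,C_{r-1},B)$, where $B$ stands for $C_r\cap J$ in the first term. Call such a tuple *good* if its $r$ sign vectors, restricted to $J$, are linearly independent.

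*Bad tuples.* A fraction at most $2^{r-t}$ of all tuples is bad. By Lemma 4.2, they contribute $O(2^{-t})$ to $\mathbb EZ^{(r)}$.

For the second term, note that $|\tilde N'|=O(2^{-t})$. The expected number of hits $(C_1,\dots,C_{r-1})$ that are dependent on $J$ is $O(2^{-t})$, and each has $2^t$ extensions $B$. The expected number of other hits is $O(1)$, and each has at most $2^{r-1}$ bad extensions. The contribution is again $O(2^{-t})$.

*Good tuples.* Fix a good tuple and a value of $\iota$. Goodness ensures that $C_r$ differs from the earlier coalitions. Put $y=q-d_r-w(B)$, that is,
$$2y=W+v+1+\iota-2d_r-2w(B).$$
Consider this equation together with the first $r-1$ equations of (7). Their coefficient vectors on $J$ are linearly independent. So we can choose $r$ players in $J$ whose weights are uniquely determined by $y$, $v$, and the remaining weights.

Define $T(w',y)$ as follows. Draw $v$ and the other $t-r$ weights in $J$, and solve for the $r$ chosen weights. Output $h(w,v)$ if the solution lies in $[M]^r$, and output $0$ otherwise. Summing over those values of the chosen weights that make $(C_1,\dots,C_{r-1})$ a hit, with this $\iota$, is the same as summing over $y$. Hence the tuple contributes exactly
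$$M^{-r}\,\mathbb E\sum_yT(w',y)\bigl(N'_{k_r-|B|}-\tilde N'_{k_r-|B|}\bigr)(y)$$
to (8). By Lemma 4.1 for $n-t$ players, this is $M^{-r}2^{n-t}\,\mathrm{negl}$, uniformly over the tuples. There are at most $2^{n(r-1)+t}$ tuples, and $M\ge2^n$, so the total is negligible. Since $c$ was arbitrary, (8) follows.

Finally, $\Lambda\lambda_{k,d}$ is the mean of $\mathbf 1_{|C|=k}K((q-d-w(C))/M)$ over a uniform $C$. A table of polynomial size gives $K$ to any inverse-polynomial accuracy. Multiply $h$ by this bounded estimator and apply the induction hypothesis. The approximation error is harmless because $\mathbb EZ^{(r-1)}$ and all $\lambda_{k,d}$ are $O(1)$. ❑

The variables $Z^{(r)}$ are the falling-factorial monomials in the $Z_{k,d}$. So the lemma applies to any polynomial of fixed degree in the $Z_{k,d}$ whose coefficients are polynomially bounded and efficiently computable from the game, to any inverse-polynomial accuracy. Up to a negligible error, its expectation is given by the moment formulas for independent Poisson variables with means $\lambda_{k,d}$. These formulas are polynomial identities, so the signs of the $\lambda_{k,d}$ do not matter.

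To keep coefficients bounded, call $k$ *central* if $x_k^2\le c_0\ln n$. For any polynomial $D$ and any $c$, Lemma 3.2 lets us choose $c_0$ so that
$$\mathbb E\sum_{k\text{ not central}}\ \sum_{d=1}^{D+1}\frac{Z_{k,d}+|\lambda_{k,d}|}{\binom nk}\le\frac{n^{-c}}M \tag{9}$$
for large $n$. For central $k$, Stirling's formula gives $\binom nk=(1+o(1))2^n\sqrt{2/(\pi n)}\,e^{-x_k^2/2}$. Hence $2^n/\binom nk$ is polynomially bounded, and
$$n2^n\gamma_k=(1+o(1))\,\Gamma(x_k),\qquad\text{where }\Gamma(x)=-\sqrt{\pi/2}\;x\,e^{x^2/2}. \tag{10}$$

### 4.2 Any Number of False Identities

**Theorem 4.4.** *Let $b=n$, and make the Subset Sum Assumption. For every $c>0$ there is a $c'$ such that the following holds for every efficient manipulator and all sufficiently large $n$. If she outputs a proper split with probability at least $n^{-c}$, then she outputs a harmful split with probability at least $n^{-c'}$.*

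**Proof.** Let $D$ be the polynomial threshold for $a$ that Theorem 3.5 gives for $c+1$. If $\Pr[a\ge D]\ge n^{-c}/2$, we are done. Otherwise, the efficiently recognizable event
$$\mathcal E=\{1\le a<D,\ \ W\ge nM/3,\ \ v\ge n^{-c-1}M\}$$
has probability at least $n^{-c}/3$. By Lemma 3.3,
$$\mathbb E[\mathbf 1_{\mathcal E}\tilde G]\le-n^{-2c-3}/(6M).$$

Choose $c_0$ so that (9) holds with exponent $2c+4$. For central $k$, the coefficient $Mg_u(k,d)$ is polynomially bounded. It can be estimated by sampling $p$ and $\eta$ in (1), since $\binom nk|\pi_k'|\le n$. Applying Lemma 4.3 with $r=1$ to (2) therefore gives
$$\mathbb E[\mathbf 1_{\mathcal E}G]\le-n^{-2c-3}/(7M).$$

On $\mathcal E$, the central terms of (2) have total absolute value at most
$$H=4\sum_{k\text{ central}}\ \sum_{d=1}^{D+1}Z_{k,d}\Big/\binom nk .$$
Lemma 4.2 gives $\mathbb EZ_{k,d}^2=O(1)$. So $\mathbb EH^2\le n^{c_1}/M^2$, where $c_1$ depends only on $c$. By (9) and the Cauchy–Schwarz inequality,
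$$\frac{n^{-2c-3}}{8M}\le\mathbb E[H\mathbf 1_{G<0}]\le\frac{\sqrt{n^{c_1}\Pr[G<0]}}M ,$$
and the theorem follows. ❑

### 4.3 Two False Identities

For two identities we can determine the limiting distribution of the gain. Let $\nu$ be the measure $(\kappa/2)e^{-2x^2}dx$, whose total mass is $\|\nu\|=\sqrt{6/\pi}$. For $0\le L<\infty$, let $\mathcal P_L$ be the distribution of
$$(1+L)^{-1/2}\sum_x2\Gamma(x),$$
where $x$ ranges over a Poisson process of intensity $L\nu$. Let $\mathcal P_\infty$ be the centered normal distribution with variance $\int4\Gamma^2d\nu<\infty$. Since $\Gamma$ is odd and strictly monotone, each $\mathcal P_L$ is symmetric. Its only possible atom is at zero and has mass $e^{-\|\nu\|L}$.

**Lemma 4.5.** *Make the Subset Sum Assumption, and let $D$ be a polynomial. Let an efficient algorithm output a bit $\beta$ and an integer $0\le a\le\min(D,v/2)$. For the split $(v-a,a)$, put*
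$$L=\frac a{\Lambda\sqrt n},\qquad Y=\frac{n2^n(G-\tilde G)}{\sqrt{1+L}} .$$
*Consider a subsequence along which $(L,\beta)$ converges in distribution on $[0,\infty]\times\{0,1\}$. Along it, $(L,\beta,Y)$ converges to a triple $(L^*,\beta^*,Y^*)$ in which $Y^*$ has distribution $\mathcal P_{L^*}$ given $(L^*,\beta^*)$. Moreover,*
$$\lim_{\varepsilon\to0}\ \limsup_n\ \Pr[\,|Y|\le\varepsilon,\ G\ne0\,]=0. \tag{11}$$

**Proof.** By (3),
$$Y=(1+L)^{-1/2}\sum_{k,d}n2^n\gamma_kc_d(Z_{k,d}-\lambda_{k,d}).$$
Fix $X$. By (9), the noncentral $k$ contribute $o(1)$ in expected absolute value.

Next consider the central $k$ with $|x_k|>X$. We have $\sum_dc_d^2\le4a\le4(1+L)\Lambda\sqrt n$. By Lemmas 4.3 and 3.2 and by (10), their contribution has second moment at most
$$4\Lambda\sqrt n\sum_k(n2^n\gamma_k)^2\,\mathbb E\bar N_k+\mathrm{negl}=O\Bigl(\int_{|x|>X}x^2e^{-x^2/6}dx\Bigr)+o(1).$$

Let $Y_X$ be the contribution of the $k$ with $|x_k|\le X$. In the Poisson formulas, its first cumulant is zero. We have $\sum_dc_d^r=2^ra+O(1)$. So for typical $w$, Lemma 3.4 and (10) show that its $r$th cumulant, $r\ge2$, is
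$$L(1+L)^{-r/2}\int_{-X}^X(2\Gamma)^r\,d\nu+o(1),$$
uniformly in $L$. The main term is continuous on $[0,\infty]$. It is the $r$th cumulant of the version of $\mathcal P_L$ in which $\nu$ is restricted to $[-X,X]$, and that distribution is determined by its moments.

Apply Lemma 4.3 to $\psi(L,\beta)Y_X^r$ for continuous $\psi$. All moments of $Y_X$ are bounded, and every limit point of $(L,\beta,Y_X)$ has the conditional moments just described. This proves convergence for fixed $X$. Letting $X\to\infty$ and using the second-moment bound proves the first claim.

For (11), fix $L_0$ and let $Z=\sum_k\sum_{d=1}^{a+1}Z_{k,d}$. For typical $w$ we have $\sigma^2=(1+o(1))nM^2/12$. By (4) with $j=z=0$, the corresponding sum of the $\lambda_{k,d}$ is $\|\nu\|L+o(1)$ when $L\le L_0$. Lemma 4.3 and the Bonferroni inequalities now give
$$\Pr[Z=0,\ L\le L_0]=\mathbb E\bigl[e^{-\|\nu\|L}\mathbf 1_{L\le L_0}\bigr]+o(1).$$
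On this event $G=0$. For typical $w$ we also have $Y=o(1)$ on it, because Lemma 3.3 gives
$$n2^n\tilde G=O(L/\sqrt n). \tag{12}$$
The upper limit in (11) is therefore at most
$$\Pr[|Y^*|\le\varepsilon]-\mathbb Ee^{-\|\nu\|L^*}+e^{-\|\nu\|L_0}=\Pr[0<|Y^*|\le\varepsilon]+e^{-\|\nu\|L_0}.$$
Let $L_0\to\infty$ and $\varepsilon\to0$. ❑

The existence of beneficial splits needs no computational assumption.

**Lemma 4.6.** *Let $a_j=\lceil j\Lambda\sqrt n\rceil$. For every $\varepsilon>0$ there is a $t$ such that, for large $n$, one of the splits $(v-a_j,a_j)$ with $1\le j\le t$ is beneficial with probability at least $1-\varepsilon$.*

**Proof.** Fix $r$ and $X$. We compute $\mathbb EZ^{(r)}$ for $|x_{k_s}|\le X$ and polynomially bounded $d_s$. Call a tuple *balanced* if each vector in $\{\pm1\}^r$ occurs $n2^{-r}\pm n^{2/3}$ times as a column of its sign matrix. All but a negligible fraction of tuples are balanced. By Lemma 4.2, the others contribute negligibly.

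In a balanced tuple, set aside $r$ players with columns $\mathbf 1$ and $\mathbf 1-2e_s$ for $2\le s\le r$, where $e_s$ is a unit vector. These columns form a basis of the lattice of integer vectors whose coordinates have equal parity. So for each $\iota$, the equations (7) have a unique integer solution for these $r$ weights. The solution lies in $[M]^r$ exactly if the other players' contribution to (7) falls into a certain parallelepiped. This parallelepiped has volume $2^{r-1}M^r$ and lies within distance $O(M)$ of the origin.

Replace the other weights by uniform variables on $[0,M]$, which moves their contribution by $O(n)=o(M)$. The contribution is a fixed linear image of $2^r$ independent sums of uniform variables. The standardized densities of such sums converge uniformly to the normal density. The coordinates have means $x_{k_s}\sqrt nM/2+O(M)$, variances $(1+o(1))nM^2/12$, and correlations $o(1)$. On the parallelepiped, the density is therefore
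$$(1+o(1))\prod_sM^{-1}\sqrt{6/(\pi n)}\;e^{-3x_{k_s}^2/2}.$$
Multiply by $2\cdot M^{-r}\cdot2^{r-1}M^r$ and by $\prod_s\binom n{k_s}$. This yields
$$\mathbb EZ^{(r)}=(1+o(1))\prod_s\frac{\kappa e^{-2x_{k_s}^2}}{n\Lambda}.$$

By the method of factorial moments, the points $\bigl((q-w(C))/(\Lambda\sqrt n),\,x_{|C|}\bigr)$ converge on bounded rectangles to a Poisson process. Its intensity is Lebesgue measure times $\nu$. By Lemma 3.2, the expected number of points with first coordinate in $[0,t+1]$ and $|x_{|C|}|>X$ is $O(te^{-2X^2/3})+o(1)$.

Let $X\to\infty$ and use (3) and (10). The $t$ gains, multiplied by $n2^n$, converge jointly to the first $t$ positions of a random walk with independent, identically distributed, symmetric, nondegenerate steps. Such a walk almost surely takes a positive value, so a large enough $t$ suffices. ❑

We can now state and prove our main result, for all precisions $b\ge n$.

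**Theorem 4.7.** *Consider the Shapley–Shubik index in the random majority game with polynomially bounded $b\ge n$.*

1. *With high probability, the manipulator has a beneficial split into two identities.*
2. *Under the Subset Sum Assumption, every efficient manipulator who uses at most two identities satisfies*
$$\Pr[G>0]\le\Pr[G<0]+o(1).$$
*In particular, she solves FindSplit with probability at most $1/2+o(1)$.*
3. *Under the same assumption, the split $(v-a,a)$ with $a=\lceil\Lambda n^{3/4}\rceil$ is beneficial with probability $1/2+o(1)$. Every efficient algorithm answers GivenSplit correctly for this split with probability $1/2+o(1)$.*

In part 3 and in Lemma 4.6, we ignore the event that $v$ is less than twice the weight split off, which has negligible probability.

**Proof.** For part 2, use Theorem 3.5 to replace every output with $a\ge n^{c'}\Lambda$ by $a=0$. This lowers $\Pr[G>0]$ by $o(1)$ and does not raise $\Pr[G<0]$. So we may assume that $a<n^{c'}\Lambda$.

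Suppose first that $b\le b'=n+\lceil\log_2n\rceil$. Part 1 then follows from Lemma 4.6.

For part 2, compactness lets us pass to a subsequence as in Lemma 4.5. By Lemma 3.3, $\tilde G\le0$ except with negligible probability. In that case, $G>0$ implies $Y>0$, and $Y<0$ implies $G<0$. By (11) and the symmetry of $Y^*$,
$$\limsup\Pr[G>0]\le\Pr[Y^*>0]=\Pr[Y^*<0]\le\liminf\Pr[G<0].$$

For part 3, let $\beta$ be the algorithm's answer. Here $L=(1+o(1))n^{1/4}$, so (12) gives $n2^nG/\sqrt{1+L}=Y+o(1)$ with high probability. By Lemma 4.5, this converges to a centered normal variable that is independent of $\beta^*$. Both claims follow.

Now let $b>b'$, and put $s=2^{b-b'}$. Divide all weights by $s$ and round up. This gives a random game with $b'$-bit weights, whose quantities we mark with primes. Put $a'=\lfloor a/s\rfloor$, which is polynomially bounded for all the splits under consideration. Every coalition satisfies
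$$q-w(C)=s\bigl(q'-w'(C)+O(n)\bigr).$$
By (3), the splits $(v-a,a)$ and $(v'-a',a')$ have exactly the same gain, unless some $q'-w'(C)$ is within $O(n)$ of $0$ or of $a'$.

If $a'$ is fixed in advance, Lemma 3.2 bounds the expected number of such coalitions by $O(\sqrt n/\Lambda')=o(1)$. If $a'$ comes from an efficient manipulator, it is an efficient randomized function of the rounded game, since the discarded bits can be sampled afresh. Then Lemma 4.3 with $r=1$ and the bound on $\mathbb E\bar N_k$ give the same estimate. So the two gains agree with high probability, and the arguments above apply to the rounded game. ❑

Some hardness assumption is necessary for part 2. By Lemma 3.2, with high probability only polynomially many coalitions satisfy $1\le q-w(C)\le n\Lambda+1$. If $\mathrm P=\mathrm{NP}$, a manipulator can list them and evaluate (3) for all $a_j\le n\Lambda$. By Lemma 4.6, she then succeeds with high probability.

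## 5 Conclusions and Open Questions

Under the Subset Sum Assumption, complexity protects the Shapley–Shubik index in uniformly random majority games with weights of at least $n$ bits. Beneficial splits almost always exist, but an efficient manipulator with two identities does asymptotically no better than by guessing. With $n$-bit weights, no number of identities lets her gain without a nonnegligible risk of losing. Large splits are harmful regardless of her computing power. The probabilistic Banzhaf index has no such protection, although its splitting problem is PP-hard as well.

For more than two identities, we have proved only an inverse-polynomial lower bound on the risk, and only for $b=n$. It remains open whether the success probability of every efficient manipulator is bounded away from one. Our proofs also use the symmetry of the majority quota, so they do not cover qualified majorities. Finally, we do not know how the normalized Banzhaf index behaves on these games.
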